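# Exact Pareto Coverage by a Single Deep Policy of Polynomial Size

Claude

*Autonomous unpublished manuscript*

## Abstract

A preference-conditioned policy is meant to hold the whole Pareto front of a multi-objective Markov decision process (MOMDP) in one network. Existing guarantees for such policies are approximate or asymptotic, while exact methods enumerate a front that can have superpolynomial size. We prove that every finite discounted MOMDP with rational data has an *exact* Pareto coverage set given by a single ReLU network that can be built in polynomial time, for any number of objectives. Every output is Pareto optimal, and every point of the front is attained, from all initial distributions at once. The network can also be made $\varepsilon$-optimal for smooth Tchebycheff scalarization at every preference, at a cost polynomial in $\log(1/\varepsilon)$. The proof rests on a general criterion: a continuous conditioned policy that uses only sufficiently near-greedy actions covers the front with zero error. It follows that exact coverage tolerates critic error, is reached by pruned mirror-descent policy iteration in finitely many steps, and can be learned from finitely many samples. Finally, depth is necessary. On a two-objective family with $S$ states, linear depth and width suffice, whereas polynomial width requires depth $\Omega(S/\log S)$.

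## 1 Introduction

The standard solution concept in multi-objective reinforcement learning is a *Pareto coverage set* (PCS), a family of policies whose returns are precisely the Pareto front [2]. With randomized policies this front is usually a continuum. Deep methods therefore represent the family by one network that receives a preference or a target return as input [3, 4].

Known methods fall short of this goal in different ways. Greedy policies for linear scalarization yield finitely many returns. Entropy regularization fills the space between them but moves the returns off the front [5]. Kubo, Nakanishi and Ishii [1] show that the optimal returns of smooth Tchebycheff (STCH) scalarization [6] trace the front continuously, and they approach these returns by Concave Mirror Descent Policy Iteration (CMDPI). Its iterates are continuous in the preference, but in general they reach the front only in the limit, and the analysis does not bound the size of a network representing them. Exact planning is possible by visiting every vertex of the front [7], but two objectives can already produce superpolynomially many vertices [8].

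We ask whether one network of modest size can be a PCS in the literal sense, and we show that it can. Two observations drive the proof. First, actions that are nearly optimal for one weight vector are all *exactly* optimal for another. The required tolerance is uniform over preferences, even though the usual action gap is not bounded below. Second, a continuous family of optimal policies that respects the faces of the preference simplex cannot omit any Pareto point. Thus the network never has to locate or list the faces of the front.

We make the following contributions.

1. We construct in polynomial time a single ReLU network that is an exact PCS and is $\varepsilon$-optimal for a prescribed utility at every preference (Theorem 3.1). The number of objectives and the discount factor are part of the input. No genericity or full-support assumption is needed.
2. We give an exactness criterion that is independent of the scalarization and the architecture (Theorem 3.3). It turns any sufficiently accurate continuous critic, or any sufficiently late CMDPI iterate, into an exact PCS.
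3. We prove an exponential separation between deep and shallow conditioned policies. On the hard family it determines the necessary depth up to a logarithmic factor (Theorem 3.7).
4. We show that an exact PCS of an unknown MOMDP can be learned from finitely many noisy samples, and we give instance-dependent upper and lower bounds (Section 4).

## 2 Preliminaries

### 2.1 Multi-objective MDPs and exact coverage

An MOMDP has $S$ states, $A\ge2$ actions, a transition kernel $P$, a discount $\gamma\in(0,1)$, and rewards $\mathbf r(s,a)\in[0,1]^m$ with $m\ge2$. Put $H=1/(1-\gamma)$. For an initial distribution $p_0$ and a stationary randomized policy $\pi$, let $\mu_\pi$ be the normalized discounted occupancy measure. The return is

$$\mathbf J(\pi)=H\sum_{s,a}\mu_\pi(s,a)\,\mathbf r(s,a).$$

Occupancy measures form a polytope, and so does the set $\mathcal J$ of returns [10]. The Pareto front $\mathcal P$ consists of the $\mathbf x\in\mathcal J$ for which $\mathbf y\in\mathcal J$ and $\mathbf y\ge\mathbf x$ imply $\mathbf y=\mathbf x$.

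Let $\Omega$ be the closed probability simplex in $\mathbb R^m$. For $0\le\delta\le1/m$, write $\omega^\delta=(1-m\delta)\omega+\delta\mathbf 1$.

**Definition 2.1.** A *conditioned policy* is a map $\omega\mapsto\pi^\omega$ from $\Omega$ to stationary policies. It is *exact for $p_0$* if $\{\mathbf J(\pi^\omega):\omega\in\Omega\}=\mathcal P$. It is an *exact PCS* if it is exact for every $p_0$.

### 2.2 Action gaps and corner weights

For a weight $\lambda\in\Omega$, let $V_\lambda$ and $Q_\lambda$ be the optimal value functions for the reward $\langle\lambda,\mathbf r\rangle$. The *gap* of a pair is $\Delta_\lambda(s,a)=V_\lambda(s)-Q_\lambda(s,a)\ge0$. We use three standard facts:

$$\max_{\mathbf x\in\mathcal J}\langle\lambda,\mathbf x-\mathbf J(\pi)\rangle=H\sum_{s,a}\mu_\pi(s,a)\Delta_\lambda(s,a)\ \ge\ \sum_{s,a}p_0(s)\pi(a|s)\Delta_\lambda(s,a),\tag{1}$$

$$\|Q_\lambda-Q_{\lambda'}\|_\infty\le\tfrac H2\|\lambda-\lambda'\|_1,\qquad\|\Delta_\lambda-\Delta_{\lambda'}\|_\infty\le H\|\lambda-\lambda'\|_1,\tag{2}$$

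$$\|\mathbf J(\pi)-\mathbf J(\pi')\|_\infty\le H^2\max_s\|\pi(\cdot|s)-\pi'(\cdot|s)\|_1.\tag{3}$$

Facts (1) and (3) follow from the performance-difference identity. Fact (2) follows from $|\langle\lambda-\lambda',\mathbf r\rangle|\le\frac12\|\lambda-\lambda'\|_1$. We call the left side of (1) the *regret* of $\pi$ at $\lambda$.

For a deterministic policy $\sigma$ with vector value functions $\mathbf V^\sigma,\mathbf Q^\sigma$, define the polytope

$$C_\sigma=\{\lambda\in\Omega:\ \langle\lambda,\mathbf V^\sigma(s)-\mathbf Q^\sigma(s,a)\rangle\ge0\ \text{ for all }s\text{ and }a\ne\sigma(s)\}.$$

This is the set of weights at which $\sigma$ is optimal in every state. The cells $C_\sigma$ cover $\Omega$, and on $C_\sigma$ the displayed linear form equals $\Delta_\lambda(s,a)$. Following the terminology of [11], we call the vertices of the cells *corner weights*. The *corner gap* is

$$\kappa=\min\Big(\{1\}\cup\{\Delta_w(s,a):\ w\text{ is a corner weight and }\Delta_w(s,a)>0\}\Big).$$

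It is positive for every finite MOMDP and does not depend on $p_0$.

**Lemma 2.2 (Rounding to corners).** Every $\lambda\in\Omega$ is a convex combination $\sum_{j=1}^mt_jw^j$ of corner weights such that, for all $j,s,a$,

$$\Delta_\lambda(s,a)<\kappa t_j\ \Longrightarrow\ \Delta_{w^j}(s,a)=0.$$

In particular, there is one corner weight $w$ with $\operatorname{supp}w\subseteq\operatorname{supp}\lambda$ at which every pair with $\Delta_\lambda(s,a)<\kappa/m$ has zero gap.

**Lemma 2.3 (Bit size).** If all $\gamma P(s'|s,a)$ and all $r_i(s,a)$ are integer multiples of $1/D$, where $D$ is a positive integer, then $\kappa\ge(D(m+2))^{-(m+S+1)}$.

Both lemmas are proved in Appendix A.

### 2.3 Utilities

A utility $u:\mathbb R^m\times\Omega\to\mathbb R$ is *admissible* if the following hold.

- The function $u(\cdot,\omega)$ is concave, nondecreasing and 1-Lipschitz in $\ell_\infty$. It does not depend on coordinates outside $\operatorname{supp}\omega$.
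- For a given rational $B$, $|u(\mathbf f,\omega)-u(\mathbf f,\omega')|\le B\|\omega-\omega'\|_1$ for all $\mathbf f\in[0,H]^m$.
- At rational arguments, $u$ can be evaluated within $2^{-b}$ in time polynomial in $b$ and the bit length of its arguments and parameters.

Linear scalarization is admissible. For rational $\tau>0$ and $\mathbf I$, so are the Tchebycheff utility $\min_i\omega_i(f_i-I_i)$ and the STCH utility

$$u(\mathbf f,\omega)=-\tau\log\sum_{i=1}^m\exp\big(\omega_i(I_i-f_i)/\tau\big).$$

In both cases one can take $B=H+\|\mathbf I\|_\infty$.

### 2.4 ReLU networks and sparse output layers

A ReLU network alternates affine maps with the coordinatewise map $x\mapsto x_+=\max(x,0)$. Its depth is the number of hidden layers. Our networks output the table $(\pi^\omega(a|s))_{s,a}$. If a one-hot state is supplied as input, one more layer selects its row.

For $c\in\mathbb R_+^A$ with $\sum_ac_a\ge1$, define

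$$\operatorname{fill}(c)_a=\min(1,c_1+\dots+c_a)-\min(1,c_1+\dots+c_{a-1}).$$

This is a probability vector, and $\operatorname{fill}(c)\le c$. For $0<\beta\le1/(6A)$, define

$$\operatorname{prune}_\beta(q)=\operatorname{fill}\left(\frac{(q-2\beta\mathbf 1)_+}{1-3A\beta}\right).$$

Both maps are ReLU networks of constant depth and width $O(A)$.

**Lemma 2.4 (Pruning; proof in Appendix A).** Let $p$ be a probability vector and let $\|q-p\|_\infty\le\beta$. Then $\tilde p=\operatorname{prune}_\beta(q)$ is a probability vector supported on $\{a:p_a>\beta\}$, and $\|\tilde p-p\|_1\le6A\beta$.

## 3 Exact Coverage by a Single Network

**Theorem 3.1 (Main theorem).** Take as input a rational MOMDP, a rational initial distribution $p_0$, an admissible utility $u$, and a rational $\varepsilon\in(0,1)$. In time polynomial in the bit length of the input, one can construct a ReLU network $\omega\mapsto\pi^\omega$ with rational weights such that:

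1. the network is an exact PCS;
2. under $p_0$, $\ u(\mathbf J(\pi^\omega),\omega)\ge\max_\pi u(\mathbf J(\pi),\omega)-\varepsilon$ for every $\omega\in\Omega$.

The tolerance $\varepsilon$ affects only which Pareto point is assigned to a preference. The first conclusion has no error term. We develop the main argument below and complete the construction in Appendix C.

### 3.1 Continuity forces coverage

The Knaster–Kuratowski–Mazurkiewicz (KKM) lemma [9] states that closed sets $K_1,\dots,K_m\subseteq\Omega$ have a common point if every $\omega$ lies in some $K_i$ with $i\in\operatorname{supp}\omega$. The next statement is an immediate consequence.

**Proposition 3.2.** Let $\mathcal X\subseteq\mathbb R^m$, let $F:\Omega\to\mathbb R^m$ be continuous, and let $\varepsilon\ge0$. Suppose that each $\omega$ has a weight $w\in\Omega$ with $\operatorname{supp}w\subseteq\operatorname{supp}\omega$ such that $\langle w,\mathbf x-F(\omega)\rangle\le\varepsilon$ for all $\mathbf x\in\mathcal X$. Then for every $\mathbf x\in\mathcal X$ there is an $\omega$ with $F(\omega)\ge\mathbf x-\varepsilon\mathbf 1$.

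*Proof.* Fix $\mathbf x$. The sets $K_i=\{\omega:F_i(\omega)\ge x_i-\varepsilon\}$ are closed. The inequality $\langle w,\mathbf x-F(\omega)\rangle\le\varepsilon$ places $\omega$ in some $K_i$ with $i\in\operatorname{supp}w$. Apply the KKM lemma. ∎

### 3.2 From near-greedy actions to zero error

**Theorem 3.3 (Exactness criterion).** Let $\omega\mapsto\pi^\omega$ be continuous. Suppose that for each $\omega\in\Omega$ there is a $\lambda\in\Omega$ such that

- (a) $\displaystyle\sum_{i\notin\operatorname{supp}\omega}\lambda_i\le\frac{\kappa}{4mH}$;
- (b) $\displaystyle\Delta_\lambda(s,a)<\frac{\kappa}{2m}\min_i\lambda_i$ whenever $\pi^\omega(a|s)>0$.

Then $\omega\mapsto\pi^\omega$ is an exact PCS. The weight $\lambda$ need not depend continuously on $\omega$.

*Proof.* Fix any $p_0$. For a given $\omega$, let $T$ be the set of pairs used by $\pi^\omega$.

*Every output is Pareto optimal.* Write $\lambda=\sum_jt_jw^j$ as in Lemma 2.2. By (b), all coordinates of $\lambda$ are positive. For each $i$, choose $j(i)$ with $t_{j(i)}w_i^{j(i)}\ge\lambda_i/m$. Then $w_i^{j(i)}>0$ and $t_{j(i)}\ge\lambda_i/m$. By (b) and Lemma 2.2, the gaps at $w^{j(i)}$ vanish on $T$.

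By (1), $\mathbf J(\pi^\omega)$ therefore maximizes each $\langle w^{j(i)},\cdot\rangle$ over $\mathcal J$. It also maximizes their sum, all of whose coefficients are positive. Hence it is Pareto optimal.

*Every Pareto point is attained.* Restrict $\lambda$ to $\operatorname{supp}\omega$ and renormalize, obtaining $\lambda'$. By (a), $\|\lambda-\lambda'\|_1\le\kappa/(2mH)$. By (2) and (b), $\Delta_{\lambda'}<\kappa/m$ on $T$. Lemma 2.2 gives a corner $w$ with $\operatorname{supp}w\subseteq\operatorname{supp}\omega$ whose gaps vanish on $T$.

Thus Proposition 3.2 applies to $F(\omega)=\mathbf J(\pi^\omega)$ and $\mathcal X=\mathcal J$ with $\varepsilon=0$. For $\mathbf x\in\mathcal P$ it yields an $\omega$ with $\mathbf J(\pi^\omega)\ge\mathbf x$. Pareto optimality of $\mathbf x$ forces equality. ∎

Sparse support is essential. Suppose $p_0>0$ and a policy with full support is Pareto optimal. A Pareto point of a polytope is optimal for some positive weight [1, Appendix A], and (1) forces all gaps at that weight to vanish. Every policy is then Pareto optimal. Outside this trivial case, a softmax policy with finite logits never lies on the front.

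### 3.3 Approximate critics and finite termination of CMDPI

Let $\widehat Q_\lambda(s,a)$ be any critic, and put $\widehat\Delta_\lambda(s,a)=\max_b\widehat Q_\lambda(s,b)-\widehat Q_\lambda(s,a)$. For $\alpha>0$ and $0\le\delta\le1/m$, define

$$\pi^\omega(\cdot|s)=\operatorname{fill}\Big(\big(\mathbf 1-\widehat\Delta_{\omega^\delta}(s,\cdot)/\alpha\big)_+\Big).\tag{4}$$

A greedy action contributes an entry equal to one, so (4) is well defined. The shift by $\delta$ excludes weakly dominated returns, as in augmented Tchebycheff scalarization [12].

**Corollary 3.4 (Critic error).** Suppose $\widehat Q_\lambda$ is continuous in $\lambda$ and $\sup_\lambda\|\widehat Q_\lambda-Q_\lambda\|_\infty\le\alpha$.

1. If $0<\delta\le\kappa/(4m^2H)$ and $\alpha\le\kappa\delta/(6m)$, then (4) is an exact PCS.
2. If $\delta=0$ and $\alpha$ is arbitrary, then every $\mathbf x\in\mathcal J$ satisfies $\mathbf J(\pi^\omega)\ge\mathbf x-3H\alpha\mathbf 1$ for some $\omega$.

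*Proof.* The policy is continuous. It uses only pairs with $\widehat\Delta_{\omega^\delta}<\alpha$, and these have $\Delta_{\omega^\delta}<3\alpha$. For part 1, apply Theorem 3.3 with $\lambda=\omega^\delta$. For part 2, (1) bounds the regret at $\omega$ by $3H\alpha$, and Proposition 3.2 applies. ∎

In particular, linear scalarization can give complete coverage with no bias. The trade-off between bias and coverage that [1] reports for entropy-regularized linear scalarization disappears with a sparse output layer.

**Corollary 3.5 (Bellman network).** Every finite MOMDP, including one with irrational data, has an exact PCS computed by a ReLU network of width $O(SA+m)$ and depth $O(H\log A\cdot\log(mH/\kappa))$.

*Proof.* Unroll value iteration, as in value iteration networks [13]:

$$Q^{(0)}_\lambda=0,\qquad Q^{(t+1)}_\lambda(s,a)=\langle\lambda,\mathbf r(s,a)\rangle+\gamma\sum_{s'}P(s'|s,a)\max_bQ^{(t)}_\lambda(s',b).$$

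Since $\max(x,y)=x+(y-x)_+$, one step takes $\lceil\log_2A\rceil$ layers of width $O(SA+m)$. After $\lceil H\log(H/\alpha)\rceil$ steps the error is at most $\alpha$. Apply Corollary 3.4 with $\delta=\kappa/(4m^2H)$ and $\alpha=\kappa^2/(24m^3H)$. ∎

Any positive lower bound on $\kappa$ can be used in its place. For fixed $\gamma$, Lemma 2.3 and Corollary 3.5 already prove the first conclusion of Theorem 3.1.

The criterion also applies to the algorithm of [1].

**Corollary 3.6 (Finite termination; proof in Appendix B).** Let $p_0>0$, and let $u$ be the STCH utility with $\mathbf I$ an upper bound on $\mathcal J$. Let $\pi_k(\omega)$ be the $k$-th CMDPI iterate from the uniform policy, with mirror-descent constant $L=m^2H^4/(4\tau)$. There are $\delta>0$ and $C<\infty$ such that, for every $k\ge6AC$, statewise pruning gives an exact PCS

$$\omega\mapsto\operatorname{prune}_{C/k}\big(\pi_k(\omega^\delta)\big).$$

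Its STCH suboptimality at $\omega^\delta$ is $O(1/k)$, uniformly in $\omega$.

### 3.4 Depth is necessary

The lower bound allows the input to be a preference, a target return, or any code in $\mathbb R^d$. The network outputs a score for each state–action pair. We assume only that, within a state, an action with a weakly larger score receives weakly larger probability. This includes softmax outputs and direct probability outputs.

**Theorem 3.7 (Depth separation; proof in Appendix D).** For each $n\ge1$ there is an MOMDP with two objectives, two actions, $\gamma=1/2$, $S=3n+4$ states and uniform $p_0$ with the following properties.

1. It has an exact PCS computed by a ReLU network of depth and width $O(n)$.
2. Let $0\le\varepsilon<16^{-n}/S$. Consider a ReLU network with $d$ inputs, depth $\ell$ and width $W$. If, for every $\mathbf x\in\mathcal P$, some input yields a return at least $\mathbf x-\varepsilon\mathbf 1$, then

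$$(W+1)^\ell\ \ge\ \frac{2^{n/d}}{n+1}.$$

For bounded $d$, constant depth therefore requires exponential width, and polynomial width requires depth $\Omega(S/\log S)$. The bound holds for arbitrary real weights. If the network also takes the state as input, it holds with $W$ replaced by $SW$, by running $S$ copies in parallel.

## 4 Learning an Exact PCS from Samples

We now assume a generative model. A query at $(s,a)$ returns an independent sample of the next state and of a reward in $[0,1]^m$ with mean $\mathbf r(s,a)$. Noisy samples do not determine the Pareto front itself. They can nevertheless determine a family of policies whose true returns equal that front. Proofs are in Appendix E.

**Definition 4.1.** An MOMDP is *nondegenerate* if, at each $\lambda\in\Omega$, fewer than $S+|\operatorname{supp}\lambda|$ pairs have zero gap.

Below, $\zeta\in(0,1/2)$, and $\widetilde O$ hides logarithms of $m,S,A,H,1/\zeta$ and the inverse gap.

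**Theorem 4.2 (Exact learning).**

1. For any MOMDP, given $0<\kappa_0\le\kappa$, one can output a Bellman network that is an exact PCS with probability at least $1-\zeta$, using $\widetilde O(m^7SAH^6\kappa_0^{-4})$ queries.
2. There is a learner that needs no knowledge of $\kappa$ and has the following guarantees. On every MOMDP, the probability that it stops with an output that is not an exact PCS is at most $\zeta$. On a nondegenerate MOMDP, with probability at least $1-\zeta$ it outputs an exact PCS after $\widetilde O(m^5SAH^4\kappa^{-2})$ queries.

The exponent of $\kappa$ in part 2 is optimal when the corner gap is attained at a weight with positive coordinates.

**Theorem 4.3 (Lower bound).** Fix $p_0>0$. Consider a learner that, on every MOMDP, stops with an output not exact for $p_0$ with probability at most $\zeta$. Let $M$ have Bernoulli reward coordinates with means in $[1/4,3/4]$, independent of each other and of the next state. Suppose a corner weight $w>0$ of $M$ has a gap $\Delta=\Delta_w(s,a)\in(0,1/16]$. Then the expected number of queries on $M$ is at least

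$$\frac{\log(1/(2.4\zeta))}{37\,m\,\Delta^2}.$$

The corner gap can be exponentially small, but for fixed $m$ this is unlikely when the mean rewards are randomly perturbed.

**Proposition 4.4.** Fix any $P$ and $\gamma$. Draw the means $r_i(s,a)\in[0,1]$ independently, with densities at most $\phi$. The MOMDP is almost surely nondegenerate, and with probability at least $1-\zeta$,

$$\kappa\ge\zeta\,(18\,mHSA\,\phi)^{-m}.$$

On these instances the Bellman network has depth logarithmic in $S$. For fixed $m$, it is learned with a number of samples polynomial in $S,A,H,\phi$ and $1/\zeta$.

## 5 Related Work

**Coverage by preference sweeping.** The closest work is [1], which identifies continuity in the preference as a basis for coverage and supplies the algorithm in Corollary 3.6. Lu et al. [5] use entropy regularization to reach non-vertex trade-offs approximately. SURF and SURFACE [14, 15] steer scalarization weights to control the distribution of points on a front. Hamada [16] relates faces of the weight simplex to subproblems with fewer objectives, for a topologically simple class of problems. Fixed-point arguments over welfare weights go back to Negishi [17]. To our knowledge, no earlier result gives a conditioned network of polynomial size with zero coverage error.

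**Exact planning and rounding.** Corner weights drive linear-support methods [11]. Li et al. [7] enumerate the exact front of a known discounted model, and Luo and Pappas [18] characterize it under average cost. Etessami et al. [8] give an approximation scheme for a fixed number of objectives. We use corner weights only in the analysis. Lemma 2.2 is a parametric counterpart of exact regularization and finite termination in linear programming [19, 20], which concern one fixed objective. Sparse policies for a single reward were studied in [21].

**Learning guarantees.** Sample bounds for $\varepsilon$-optimality at all preferences appear in [22, 23], and Wang [24] obtains near-minimax bounds for linear preferences with a generative model. Those bounds are gap-free, and we do not improve them for their criterion. Theorem 4.2 instead requires equality with the true front. In this respect it is closer to Pareto-set identification in bandits [25], where the output is a finite set of arms.

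**Network size and depth.** Hertrich and Sering [26] build exact polynomial-size ReLU networks for maximum flow. Our circuit simulation uses the median construction of Fearnley et al. [27]. The lower bound combines Telgarsky's tent map [28], the representation of a ReLU network as a difference of convex functions [29], and counting of linear regions [30]. Dong et al. [31] show that optimal policies can have exponentially many pieces as functions of a continuous state. In Theorem 3.7 the state space is finite, and the complexity comes from the preference.

## 6 Conclusion and Future Work

One deep policy of polynomial size can be an exact Pareto coverage set. Continuity prevents it from missing trade-offs, and sparse near-greedy support keeps it on the front. These properties tolerate small errors, so exactness is achievable with finite computation and finite data.

Two questions remain open here. One is whether the network size can be bounded by a polynomial in $S$, $A$ and $m$ alone, for arbitrary real data and discount. The other is when gradient training of a shared critic reaches the uniform accuracy required by Corollary 3.4.

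## References

[1] A. Kubo, K. Nakanishi, S. Ishii. A single deep preference-conditioned policy for learning Pareto coverage sets. arXiv:2605.08946, 2026.

[2] D. Roijers, P. Vamplew, S. Whiteson, R. Dazeley. A survey of multi-objective sequential decision-making. *JAIR*, 2013.

[3] R. Yang, X. Sun, K. Narasimhan. A generalized algorithm for multi-objective reinforcement learning and policy adaptation. *NeurIPS*, 2019.

[4] M. Reymond, E. Bargiacchi, A. Nowé. Pareto conditioned networks. *AAMAS*, 2022.

[5] H. Lu, D. Herman, Y. Yu. Multi-objective reinforcement learning: Convexity, stationarity and Pareto optimality. *ICLR*, 2023.

[6] X. Lin et al. Smooth Tchebycheff scalarization for multi-objective optimization. *ICML*, 2024.

[7] Y. Li, P. Ju, N. Shroff. How to find the exact Pareto front for multi-objective MDPs? arXiv:2410.15557, 2024.

[8] K. Etessami, M. Kwiatkowska, M. Vardi, M. Yannakakis. Multi-objective model checking of Markov decision processes. *LMCS*, 2008.

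[9] B. Knaster, C. Kuratowski, S. Mazurkiewicz. Ein Beweis des Fixpunktsatzes für n-dimensionale Simplexe. *Fund. Math.*, 1929.

[10] M. Puterman. *Markov Decision Processes*. Wiley, 1994.

[11] D. Roijers, S. Whiteson, F. Oliehoek. Computing convex coverage sets for faster multi-objective coordination. *JAIR*, 2015.

[12] R. Steuer, E. Choo. An interactive weighted Tchebycheff procedure for multiple objective programming. *Math. Program.*, 1983.

[13] A. Tamar, Y. Wu, G. Thomas, S. Levine, P. Abbeel. Value iteration networks. *NeurIPS*, 2016.

[14] L. Jiang, C. Huang, L. Chen. SURF: Steering the scalarization weight to uniformly traverse the Pareto front. arXiv:2605.20619, 2026.

[15] L. Jiang, P. Sattigeri, L. Chen. SURFACE: Preference distribution matching on Pareto fronts via scalarization steering. arXiv:2611.17484, 2026.

[16] N. Hamada. Simple problems: The simplicial gluing structure of Pareto sets and Pareto fronts. arXiv:1709.10377, 2017.

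[17] T. Negishi. Welfare economics and existence of an equilibrium for a competitive economy. *Metroeconomica*, 1960.

[18] J. Luo, N. Pappas. Computing the exact Pareto front in average-cost multi-objective Markov decision processes. arXiv:2604.02196, 2026.

[19] O. Mangasarian, R. Meyer. Nonlinear perturbation of linear programs. *SIAM J. Control Optim.*, 1979.

[20] Y. Ye. On the finite convergence of interior-point algorithms for linear programming. *Math. Program.*, 1992.

[21] K. Lee, S. Choi, S. Oh. Sparse Markov decision processes with causal sparse Tsallis entropy regularization for reinforcement learning. *IEEE RA-L*, 2018.

[22] D. Zhou, J. Chen, Q. Gu. Provable multi-objective reinforcement learning with generative models. arXiv:2011.10134, 2020.

[23] S. Qiu, D. Zhang, R. Yang, B. Lyu, T. Zhang. Traversing Pareto optimal policies: Provably efficient multi-objective reinforcement learning. arXiv:2407.17466, 2024.

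[24] Y. Wang. Near-minimax sample complexity for multi-objective reinforcement learning under generative models. arXiv:2611.05562, 2026.

[25] P. Auer, C.-K. Chiang, R. Ortner, M. Drugan. Pareto front identification from stochastic bandit feedback. *AISTATS*, 2016.

[26] C. Hertrich, L. Sering. ReLU neural networks of polynomial size for exact maximum flow computation. *IPCO*, 2023.

[27] J. Fearnley, P. Goldberg, A. Hollender, R. Savani. The complexity of gradient descent: CLS = PPAD ∩ PLS. *STOC*, 2021.

[28] M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.

[29] L. Zhang, G. Naitzat, L.-H. Lim. Tropical geometry of deep neural networks. *ICML*, 2018.

[30] G. Montúfar, R. Pascanu, K. Cho, Y. Bengio. On the number of linear regions of deep neural networks. *NeurIPS*, 2014.

[31] K. Dong, Y. Luo, T. Yu, C. Finn, T. Ma. On the expressivity of neural networks for deep reinforcement learning. *ICML*, 2020.

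[32] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[33] E. Kaufmann, O. Cappé, A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.

[34] R. Beier, B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.*, 2006.

# Appendix

## A Corner Weights and Pruning

**Proof of Lemma 2.2.** Choose a cell containing $\lambda$. Its dimension is at most $m-1$, so Carathéodory's theorem expresses $\lambda$ as a convex combination of $m$ of its vertices, with repetition allowed. Gaps are linear on the cell, so

$$\Delta_\lambda(s,a)=\sum_jt_j\Delta_{w^j}(s,a).$$

Each $\Delta_{w^j}(s,a)$ is zero or at least $\kappa$, which proves the implication. For the last claim, take an index with $t_j\ge1/m$. ∎

**Proof of Lemma 2.3.** Let $w$ be a vertex of $C_\sigma$. Then $(w,V_w)$ is the unique solution $(\lambda,V)$ of a square system of order $m+S$. The system consists of the equation $\sum_i\lambda_i=1$, the $S$ Bellman equations of $\sigma$, and $m-1$ independent constraints of $C_\sigma$ that are active at $w$. Apart from the first, each equation has the form $\lambda_i=0$ or

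$$D\Big(V(s)-\langle\lambda,\mathbf r(s,a)\rangle-\gamma\sum_{s'}P(s'|s,a)V(s')\Big)=0.$$

All rows are integral and have $\ell_1$ norm at most $D(m+2)$. By Hadamard's inequality, the absolute value $G$ of the determinant is at most $(D(m+2))^{m+S}$. By Cramer's rule, the entries of $w$ and $V_w$ are integer multiples of $1/G$. Every gap at $w$ is therefore an integer multiple of $1/(DG)$. ∎

**Proof of Lemma 2.4.** We have

$$p_a-3\beta\le(q_a-2\beta)_+\le(p_a-\beta)_+.$$

By the left inequality, the argument of fill sums to at least one. The right inequality gives the claim about the support, and also $(1-3A\beta)\tilde p_a\le p_a$. Hence $\|\tilde p-p\|_1=2\sum_a(\tilde p_a-p_a)_+\le6A\beta$. ∎

## B Proof of Corollary 3.6

We use two results from [1, Section 3.1 and Appendices D–E]. For $p_0>0$ and positive preferences, each iterate $\pi_k(\omega)$ is continuous in $\omega$. With uniform initialization and the stated $L$, its STCH suboptimality is at most $L\log A/k$.

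Let $p_{\min}=\min_sp_0(s)$, and set

$$E=e^{\max_iI_i/\tau},\qquad\delta=\frac{\kappa}{4m^2HE},\qquad C=\frac{2mEL\log A}{\kappa\delta^2p_{\min}}.$$

Fix $\omega$. Let $\mathbf x^*$ maximize $u(\cdot,\omega^\delta)$ over $\mathcal J$, and let $\mathbf g$ be the gradient there. Then $g_i=\omega_i^\delta\nu_i$, where $\nu$ is a softmax vector whose entries have ratios at most $E$. Thus $\|\mathbf g\|_1\ge\delta$, and $\lambda=\mathbf g/\|\mathbf g\|_1$ satisfies

$$\omega_i^\delta/E\le\lambda_i\le E\,\omega_i^\delta.$$

This gives condition (a) of Theorem 3.3, together with $\min_i\lambda_i\ge\delta/E$.

By first-order optimality, $\mathbf x^*$ maximizes $\langle\lambda,\cdot\rangle$. Write $\pi_k=\pi_k(\omega^\delta)$. Concavity gives

$$\langle\mathbf g,\mathbf x^*-\mathbf J(\pi_k)\rangle\le u(\mathbf x^*,\omega^\delta)-u(\mathbf J(\pi_k),\omega^\delta)\le\frac{L\log A}{k}.$$

By (1), $\pi_k(a|s)\Delta_\lambda(s,a)\le L\log A/(k\delta p_{\min})$ for every pair. A pair that survives pruning has $\pi_k(a|s)>C/k$, and hence $\Delta_\lambda(s,a)<\kappa\delta/(2mE)$. This gives condition (b).

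Pruning preserves continuity, so Theorem 3.3 applies. By Lemma 2.4 and (3), pruning changes the utility by at most $6ACH^2/k$. ∎

## C Proof of Theorem 3.1

We first convert a Boolean circuit into a network that is accurate at every real input. The argument is that of [27], and we include it for completeness.

**Lemma C.1.** Let $\Gamma$ be a Boolean circuit that maps the binary encoding of $z\in\{0,\dots,2^{b+1}-1\}^m$ to a vector $\Gamma(z)$ of fixed-point binary numbers. In time polynomial in $m$, $b$ and the size of $\Gamma$, one can build a ReLU network $q$ with the following property. For each $\omega\in[0,1]^m$, every coordinate of $q(\omega)$ lies between the minimum and maximum of that coordinate of $\Gamma(z)$ over $\|z-2^b\omega\|_\infty\le1$.

*Proof.* Put $\theta=1/(2m+1)$. The function $\chi(y)=(y/\theta+1)_+-(y/\theta)_+$ equals one for $y\ge0$ and zero for $y\le-\theta$. Given $y\in[0,2^{b+1})$, perform the following for $k=b,\dots,0$:

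$$d_k=\chi(y-2^k),\qquad y\leftarrow y-2^kd_k.$$

If the fractional part of the initial $y$ is at most $1-\theta$, the $d_k$ are the binary digits of its integer part. On bits, NOT is $1-x$ and AND is $(x+x'-1)_+$, so a ReLU network can then evaluate $\Gamma$. Decoding the output is linear.

Apply this network to the $2m+1$ points $2^b\omega+l\theta\mathbf 1$, for $l=0,\dots,2m$. In each coordinate, at most one value of $l$ gives a fractional part in $(1-\theta,1)$. At least $m+1$ copies therefore output some $\Gamma(z)$ with $\|z-2^b\omega\|_\infty\le1$.

Let $q$ be the coordinatewise median of the copies, computed by a sorting network of min and max gates. The median of $2m+1$ numbers lies in every interval that contains $m+1$ of them. ∎

**Proof of Theorem 3.1.**

**(i) A regularized target policy.** Let $\kappa_0\le\kappa$ be the bound of Lemma 2.3, with $D$ a common denominator. Define

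$$\eta=\frac{\varepsilon}{5H},\qquad\delta=\frac{\kappa_0}{4m^2H},\qquad\beta=\frac{\eta}{6AH},\qquad\xi=\frac{\kappa_0\eta^3\beta\delta}{8mS}.$$

All of these numbers have polynomial bit length.

Let $\bar p(s)=(1-\eta)p_0(s)+\eta/S$. Write $\bar{\mathcal M}$ and $\bar{\mathbf J}$ for the occupancy polytope and the return under $\bar p$. Then $\|\bar{\mathbf J}(\pi)-\mathbf J(\pi)\|_\infty\le\eta H$ for every $\pi$.

Let $\mu^\omega$ be the unique maximizer over $\bar{\mathcal M}$ of

$$F_\omega(\mu)=u(\bar{\mathbf J}(\mu),\omega)+\eta\langle\omega^\delta,\bar{\mathbf J}(\mu)\rangle-\xi\|\mu\|_2^2.$$

Every state marginal in $\bar{\mathcal M}$ is at least $\rho_0=\eta/(SH)$. Thus $\mu^\omega$ determines a policy $\bar\pi^\omega$ by normalization in each state.

**(ii) The target is stable and computable.** Strong concavity gives

$$F_\omega(\mu^\omega)-F_\omega(\mu)\ge\xi\|\mu-\mu^\omega\|_2^2\qquad(\mu\in\bar{\mathcal M}).\tag{5}$$

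Also, $|F_\omega-F_{\omega'}|\le(B+H)\|\omega-\omega'\|_1$ on $\bar{\mathcal M}$. Adding (5) for $\omega$ and for $\omega'$ yields

$$\|\mu^\omega-\mu^{\omega'}\|_2^2\le\frac{B+H}{\xi}\,\|\omega-\omega'\|_1.$$

The policies of any $\mu,\mu'\in\bar{\mathcal M}$ differ entrywise by at most $2\sqrt A\,\|\mu-\mu'\|_2/\rho_0$. We can therefore compute a polynomially bounded integer $b$, with $2^b\ge2m$, such that

$$\|\omega-\omega'\|_1\le2m2^{-b}\ \Longrightarrow\ \|\bar\pi^\omega-\bar\pi^{\omega'}\|_\infty\le\beta/2.\tag{6}$$

We use the following standard consequence of the ellipsoid method [32, Chapter 4]. A concave function that is evaluable to any precision in polynomial time, and whose Lipschitz constant near a given rational polytope has polynomial bit length, can be maximized over that polytope within $2^{-t}$ in time polynomial in $t$ and the input length.

This applies to $F_\omega$ for rational $\omega$. By (5), we can compute a fixed-point table within $\beta/2$ of $\bar\pi^\omega$ in polynomial time.

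**(iii) The network.** Run this algorithm at the preference $z/\|z\|_1$, for nonzero $z\in\{0,\dots,2^{b+1}-1\}^m$. The standard simulation of polynomial-time algorithms by circuits turns it into a Boolean circuit $\Gamma$ that can be constructed in polynomial time. Let $q$ be the network of Lemma C.1.

If $\omega\in\Omega$ and $\|z-2^b\omega\|_\infty\le1$, then $z\ne0$ and $\big\|z/\|z\|_1-\omega\big\|_1\le2m2^{-b}$. By (6) and Lemma C.1,

$$\|q(\omega)-\bar\pi^\omega\|_\infty\le\beta\qquad\text{for all }\omega\in\Omega.$$

Define $\pi^\omega$ by applying $\operatorname{prune}_\beta$ to each state's row of $q(\omega)$. This is a ReLU network of polynomial size, and in particular it is continuous. By Lemma 2.4, it outputs a policy that uses only pairs with $\bar\pi^\omega(a|s)>\beta$.

**(iv) Exactness.** Fix $\omega$. By first-order optimality, $u(\cdot,\omega)$ has a supergradient $\mathbf h$ at $\bar{\mathbf J}(\mu^\omega)$ such that $\mathbf g=\mathbf h+\eta\omega^\delta$ satisfies

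$$\langle\mathbf g,\bar{\mathbf J}(\mu)-\bar{\mathbf J}(\mu^\omega)\rangle\le2\xi\langle\mu^\omega,\mu-\mu^\omega\rangle\le2\xi\qquad(\mu\in\bar{\mathcal M}).$$

Admissibility gives $\mathbf h\ge0$, $\|\mathbf h\|_1\le1$, and $h_i=0$ outside $\operatorname{supp}\omega$. Thus $\eta\le\|\mathbf g\|_1\le2$.

Put $\lambda=\mathbf g/\|\mathbf g\|_1$. Then $\lambda_i\le\delta$ outside $\operatorname{supp}\omega$, which gives condition (a) of Theorem 3.3. Moreover, $\min_i\lambda_i\ge\eta\delta/2$.

Under $\bar p$, the regret of $\bar\pi^\omega$ at $\lambda$ is at most $2\xi/\eta$. Apply (1) with $\bar p(s)\ge\eta/S$. Every pair used by $\pi^\omega$ then satisfies

$$\Delta_\lambda(s,a)<\frac{2\xi S}{\eta^2\beta}=\frac{\kappa_0}{2m}\cdot\frac{\eta\delta}{2}\le\frac{\kappa}{2m}\min_i\lambda_i.$$

This is condition (b). Neither condition involves the initial distribution, so the network is an exact PCS.

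**(v) Utility.** Let $\pi^*$ maximize $u(\mathbf J(\cdot),\omega)$. By Lemma 2.4 and (3), the returns of $\pi^\omega$ and $\bar\pi^\omega$ differ by at most $6A\beta H^2=\eta H$. Suppressing the argument $\omega$ of $u$, we obtain

$$u(\mathbf J(\pi^\omega))\ \ge\ u(\bar{\mathbf J}(\bar\pi^\omega))-2\eta H\ \ge\ u(\bar{\mathbf J}(\pi^*))-3\eta H-\xi\ \ge\ u(\mathbf J(\pi^*))-5\eta H.$$

The middle step uses the optimality of $\mu^\omega$ for $F_\omega$, and the last uses $\xi\le\eta H$. Since $5\eta H=\varepsilon$, the proof is complete. ∎

## D Proof of Theorem 3.7

**Construction.** The states are an absorbing sink and $\mathsf x_i,\mathsf y_i,\mathsf z_i$ for $0\le i\le n$. The actions are $+$ and $-$. The states $\mathsf x_0,\mathsf y_0,\mathsf z_0$ give rewards $(1,0),(0,1),(1,1)$, respectively, and lead to the sink. All other rewards are zero.

For $0\le i<n$ the transitions are as follows, with all remaining probability sent to the sink.

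- From $\mathsf x_{i+1}$, action $+$ leads to $\mathsf x_i$ with probability $1/2$, and action $-$ leads to $\mathsf y_i$ with probability $1/2$.
- From $\mathsf y_{i+1}$, either action leads to $\mathsf x_i,\mathsf y_i,\mathsf z_i$ with probabilities $1/4,1/4,1/8$.
- From $\mathsf z_{i+1}$, either action leads to $\mathsf z_i$ with probability $1/8$.

Lemma 2.3 applies with $D=16$, so Corollary 3.5 proves part 1.

**The values iterate a tent map.** For every $\lambda\in\Omega$, we have $V_\lambda(\mathsf z_i)=16^{-i}$ and

$$V_\lambda(\mathsf x_{i+1})=\tfrac14\max\{V_\lambda(\mathsf x_i),V_\lambda(\mathsf y_i)\},\qquad V_\lambda(\mathsf y_{i+1})=\tfrac18\big(V_\lambda(\mathsf x_i)+V_\lambda(\mathsf y_i)\big)+16^{-i-1}.$$

Put $t_i=16^i(V_\lambda(\mathsf x_i)-V_\lambda(\mathsf y_i))$. Then

$$t_0=\lambda_1-\lambda_2,\qquad t_{i+1}=2|t_i|-1.$$

The optimal action at $\mathsf x_{i+1}$ is the sign of $t_i$. The other action has gap $16^{-i}|t_i|/4$.

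**Every sign sequence must be output.** Fix $\mathbf b=(b_0,\dots,b_{n-1})\in\{\pm1\}^n$. Set $t_n=0$, and define $t_i=b_i(1+t_{i+1})/2$ backward. Both $|t_i|$ and $1-|t_i|$ are at least $(1-|t_{i+1}|)/2$. By induction, both are at least $2^{-(n-i)}$ for $i<n$.

At the weight $\lambda=(\frac{1+t_0}2,\frac{1-t_0}2)>0$, action $-b_i$ at $\mathsf x_{i+1}$ therefore has gap at least

$$2^{-3i-n-2}\ge2\cdot16^{-n}.$$

An optimal return for $\lambda$ lies in $\mathcal P$, so some input of the network yields regret at most $\varepsilon$ at $\lambda$. By (1) and $\varepsilon<16^{-n}/S$, that policy gives action $-b_i$ probability less than $1/2$ at $\mathsf x_{i+1}$, for every $i$. Thus the $n$ score differences at $\mathsf x_1,\dots,\mathsf x_n$ take all $2^n$ strict sign patterns.

**Counting patterns.** Any $k$ affine functions on $\mathbb R^d$ produce at most $\sum_{j\le d}\binom kj\le(k+1)^d$ patterns of positive and nonpositive values. Once the patterns of the earlier layers are fixed, the pre-activations of the next layer are affine in the input. The hidden layers therefore produce at most $(W+1)^{d\ell}$ joint patterns.

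For each joint pattern, the score differences are affine and produce at most $(n+1)^d$ patterns. Hence $2^n\le(W+1)^{d\ell}(n+1)^d$. ∎

## E Proofs for Section 4

### E.1 A margin that can be estimated

Let $\Delta_\lambda^{(k)}$ be the $k$-th smallest of the $SA$ gaps at $\lambda$, counted with multiplicity, or $+\infty$ if $k>SA$. Define

$$\kappa_*=\min\Big\{1,\ \inf_{\lambda\in\Omega}\Delta_\lambda^{(S+|\operatorname{supp}\lambda|)}\Big\}.$$

**Lemma E.1.** We always have $\kappa_*\le\kappa$. The MOMDP is nondegenerate if and only if $\kappa_*>0$. In that case $\kappa_*\ge\kappa/m$, and every continuous conditioned policy that uses only pairs with $\Delta_\omega(s,a)<\kappa/m$ is an exact PCS.

*Proof.* Let $w$ be a vertex of $C_\sigma$ with $j$ positive coordinates. Its active constraints have rank $m-1$ within the hyperplane $\sum_i\lambda_i=1$. Exactly $m-j$ of them are coordinate constraints, so at least $j-1$ pairs outside $\sigma$ have zero gap. Together with the $S$ pairs of $\sigma$, this gives at least $S+j-1$ zero gaps. Every positive gap at $w$ is therefore at least $\kappa_*$, which proves $\kappa_*\le\kappa$.

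Degeneracy immediately gives $\kappa_*=0$. Conversely, suppose $\kappa_*<\kappa/m$. Then some $\lambda$ has $S+|\operatorname{supp}\lambda|$ gaps below $\kappa/m$. By Lemma 2.2, they all vanish at a corner whose support is contained in that of $\lambda$. The MOMDP is then degenerate.

Now assume nondegeneracy. At the corner $w$ above, exactly $j-1$ pairs outside $\sigma$ have zero gap, so its $m-1$ active constraints are independent. Some direction within the hyperplane keeps those gaps zero and increases every zero coordinate of $w$. A short step in this direction stays in $C_\sigma$. Hence all zero-gap pairs at $w$ also have zero gap at a common positive weight.

For the policy in the statement, Lemma 2.2 gives a corner $w$ with $\operatorname{supp}w\subseteq\operatorname{supp}\omega$ at which $\pi^\omega$ uses only zero-gap pairs. The preceding paragraph shows that $\pi^\omega$ is Pareto optimal. Proposition 3.2 with $\varepsilon=0$ gives coverage. ∎

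### E.2 Proof of Theorem 4.2

Form an empirical MOMDP from $n$ samples per pair, with optimal action values $\widetilde Q_\lambda$. Bellman contraction gives $\|\widetilde Q_\lambda-Q_\lambda\|_\infty\le H\|e_\lambda\|_\infty$, where

$$e_\lambda=\langle\lambda,\tilde{\mathbf r}-\mathbf r\rangle+\gamma(\widetilde P-P)V_\lambda.$$

For fixed $\lambda$, each entry of $e_\lambda$ is the deviation of an average of $n$ independent variables in $[0,H]$. By Hoeffding's inequality, it exceeds $\alpha/(2H)$ in absolute value with probability at most $2e^{-n\alpha^2/(2H^4)}$.

By (2), $e_\lambda$ is $H$-Lipschitz in $\lambda$ for the $\ell_1$ norm. Take a union bound over all pairs and an $\alpha/(2H^2)$-net of $\Omega$. For $\alpha\le1$, we obtain $\sup_\lambda\|\widetilde Q_\lambda-Q_\lambda\|_\infty\le\alpha$ with probability at least $1-\zeta$ from

$$n(\alpha,\zeta)=O\Big(\frac{H^4}{\alpha^2}\Big(m\log\frac{mH}{\alpha}+\log\frac{SA}{\zeta}\Big)\Big)$$

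samples per pair.

**Part 1.** Set $\delta=\kappa_0/(4m^2H)$ and $\alpha=\kappa_0^2/(24m^3H)$. Draw $n(\alpha/2,\zeta)$ samples per pair, and unroll value iteration in the empirical model to accuracy $\alpha/2$. Corollary 3.4 applies to the resulting critic.

**Part 2.** In round $k=1,2,\dots$, put $\alpha_k=2^{-k}$ and draw $n(\alpha_k,\zeta2^{-k})$ fresh samples per pair. Stop if the empirical model satisfies $\tilde\kappa_*\ge8m\alpha_k$. On stopping, unroll its value iteration to accuracy $\alpha_k$, and output (4) with $\alpha=2\alpha_k$ and $\delta=0$.

With probability at least $1-\zeta$, all rounds have their stated accuracy. On this event $|\tilde\kappa_*-\kappa_*|\le2\alpha_k$ in round $k$. If the learner stops, then $\kappa\ge\kappa_*\ge6m\alpha_k>0$. Its output uses only pairs with $\Delta_\omega<6\alpha_k\le\kappa/m$, so it is an exact PCS by Lemma E.1.

On the same event, the learner stops no later than the first round with $10m\alpha_k\le\kappa_*$. For a nondegenerate MOMDP, that round has $\alpha_k\ge\kappa/(20m^2)$. Summing the sample sizes proves the bound. ∎

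### E.3 Proof of Theorem 4.3

Obtain $M'$ from $M$ by increasing every coordinate of $\mathbf r(s,a)$ by $2\Delta$. We first show that no conditioned policy is exact for $p_0$ in both models.

Let $w$ be a vertex of $C_\sigma$. Let $\mathbf x$ be the return in $M$ of the policy that is uniform over the zero-gap actions at $w$. Since $w>0$, we have $\mathbf x\in\mathcal P$.

Suppose $\mathbf x$ is optimal in $M$ for a weight $\lambda\in\Omega$. By (1) and $p_0>0$, every zero-gap pair at $w$ has zero gap at $\lambda$. Thus $\lambda\in C_\sigma$, and every constraint active at $w$ is active at $\lambda$. Since $w$ is a vertex, $\lambda=w$.

A conditioned policy that is exact in $M$ outputs some $\pi$ with return $\mathbf x$. By (1), $\pi(a|s)=0$, so its return in $M'$ is also $\mathbf x$.

If $\mathbf x$ were Pareto optimal in $M'$, convex separation would make it optimal there for some $\lambda\in\Omega$. Returns in $M'$ are at least those in $M$, so $\mathbf x$ would also be optimal for $\lambda$ in $M$. This forces $\lambda=w$. In $M'$, however, $\sigma$ still has $w$-value $\langle w,\mathbf x\rangle$, and switching to $a$ at $s$ has advantage $\Delta>0$. This is a contradiction.

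We may assume that the expected number of queries on $M$ is finite. The event that the learner stops with an output exact in $M$ has probability at least $1-\zeta$ under $M$ and at most $\zeta$ under $M'$. The models differ only at $(s,a)$. The change-of-measure inequality [33, Lemma 1] therefore gives

$$\mathbb E_M[\text{queries at }(s,a)]\cdot\mathrm{KL}\ \ge\ \mathrm{kl}(1-\zeta,\zeta)\ \ge\ \log\frac1{2.4\zeta}.$$

Here $\mathrm{KL}$ is the divergence between the two laws of one sample at $(s,a)$, and $\mathrm{kl}$ is the Bernoulli divergence. The shifted means lie in $[1/4,7/8]$, and $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$. Hence $\mathrm{KL}\le37m\Delta^2$. ∎

### E.4 Proof of Proposition 4.4

We use an isolation argument in the style of [34]. Let $0<t\le1$ and $K=\lceil2mH/t\rceil\le3mH/t$.

If $\kappa_*<t$, some $\lambda$ with support size $j$ has $S+j$ gaps below $t$. Round the first $j-1$ of its positive coordinates down to multiples of $1/K$, and give the remainder to the last. For each support, this produces one of at most $K^{j-1}$ weights $\lambda'$. By (2), at least $S+j$ gaps at $\lambda'$ are at most $2t$.

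Fix such a $\lambda'$. It has a coordinate at least $1/j$, so the scalar rewards $\langle\lambda',\mathbf r(s,a)\rangle$ are independent with densities at most $j\phi$.

If $S+j$ gaps are at most $2t$, then $j$ of these pairs lie outside an optimal deterministic policy. Call this set of pairs $U$. Deleting $U$ leaves an action in every state and does not change $V_{\lambda'}$. Each scalar reward in $U$ must therefore lie in an interval of length $2t$ determined by the optimal value function of the model with $U$ deleted. For fixed $U$, that value function is independent of the rewards in $U$. The probability of this event is at most $(2tj\phi)^j$.

A union bound, together with $\binom{SA}{j}j^j\le(eSA)^j$, gives

$$\Pr(\kappa_*<t)\le\sum_{j=1}^m\binom mjK^{j-1}\binom{SA}{j}(2tj\phi)^j\le t\,(1+6e\,mHSA\phi)^m\le t\,(18\,mHSA\phi)^m.$$

Letting $t\to0$ proves almost sure nondegeneracy. The bound on $\kappa$ follows from $\kappa\ge\kappa_*$. ∎

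## F Limitations

(i) Exactness concerns finite MOMDPs, randomized policies and real-valued preferences. In the worst case it requires polynomially many bits of precision and an exponentially large Lipschitz constant. The latter is unavoidable, since an exact policy for the instance of Appendix D passes through $2^n$ distinct deterministic choices along one interval.

(ii) The Bellman network may attain non-vertex returns only on narrow sets of preferences. Theorem 3.1 and Corollary 3.6 control this assignment through a utility. Theorem 4.2 guarantees exact coverage but not alignment with a nonlinear utility.

(iii) The networks are constructed from a true or empirical model, and we do not analyze gradient training. Part 2 of Theorem 4.2 bounds samples only, as its stopping test may take exponential time.
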